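# The Lebesgue constant of orthogonal matching pursuit for random dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dictionary of $N\ge n$ vectors in $\mathbb R^n$ with independent, identically distributed subgaussian entries. Let $L_{m,t}$ be the best constant in the Lebesgue-type inequality that bounds the error of $m+t$ steps of Orthogonal Matching Pursuit by the error of best $m$-term approximation, for all targets at once. Put $\tau=2m^2\ln(eN/m)/n$. We determine $L_{m,t}$ asymptotically when $m\to\infty$, $m\ln(eN/m)=o(n)$ and $t=o(\sqrt{m\tau})$. For each $\varepsilon\in(0,1)$, with probability tending to one, it lies between the values of
$$\sup_{s=t+1,\,t+2,\dots}\ \frac{\sqrt{s-t}}{(\sqrt s-\sqrt x)_+}$$
at $x=(1-\varepsilon)\tau$ and $x=(1+\varepsilon)\tau$. We also give a non-asymptotic upper bound for $m\ln(eN/m)\le cn$. For random dictionaries, these estimates replace the $O(m\log m)$ steps of Bechler and Wojtaszczyk and the $O(m)$ steps of Zhang by $m+O(\tau)$ steps.

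**Keywords:** orthogonal matching pursuit, random dictionaries, Lebesgue inequalities, $m$-term approximation, restricted isometry property.

**AMS classification:** 41A25 (41A17, 41A46, 60B20)

## 1 Introduction

This paper compares Orthogonal Matching Pursuit (OMP) with best $m$-term approximation for random dictionaries. We ask how the constant in the comparison depends on the number of steps that the algorithm may take.

Let $\Phi=\{\phi_1,\dots,\phi_N\}$ be a finite dictionary in a real Hilbert space $\mathcal H$. As in [2], its elements, called atoms, need not be exactly normalized. For $f\in\mathcal H$, OMP produces residuals as follows.

- Start with $f_0=f$.
- At step $\nu$, select an index $j_\nu$ maximizing $|\langle f_{\nu-1},\phi_j\rangle|$. Put $f_\nu=f-P_\nu f$, where $P_\nu$ is the orthogonal projection onto $\operatorname{span}\{\phi_{j_1},\dots,\phi_{j_\nu}\}$.

Write $\sigma_m(f)$ for the distance from $f$ to the set of linear combinations of $m$ atoms. For integers $m\ge1$ and $t\ge0$, the *Lebesgue constant* $L_{m,t}$ is the least number such that
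$$\|f_{m+t}\|\le L_{m,t}\,\sigma_m(f)\tag{1.1}$$
for all $f$ and all ways of breaking ties. It is $\infty$ if there is no such number. It is nonincreasing in $t$.

By a *random dictionary* we mean $N\ge n$ vectors $\phi_j=n^{-1/2}(\eta_{1,j},\dots,\eta_{n,j})\in\mathbb R^n$. Here the $\eta_{i,j}$ are independent copies of a fixed random variable $\eta$ with
$$\mathbb E\eta=0,\qquad \mathbb E\eta^2=1,\qquad \mathbb Ee^{h\eta}\le e^{\kappa^2h^2/2}\quad(h\in\mathbb R).$$

The early bounds on $L_{m,t}$ assumed small coherence [6, 14]. Bechler and Wojtaszczyk [2] proved for random dictionaries that about $4m\log_2m$ steps give error at most $C\sigma_m(f)$, provided $m\le c\sqrt{n/\log N}$. Livshitz [9] obtained $L_{m,m}\le3$ for $m\le1/(20\mu)$, where $\mu$ is the coherence.

Zhang's theorem [18], in the form given by Cohen, Dahmen and DeVore [4], shows that $30m$ steps suffice under a restricted isometry condition. For random dictionaries it covers the range $m\ln(eN/m)\le cn$. Inequalities of this form, $\|f_{Am}\|\le C\sigma_m(f)$, remain the ones used in recent work [11].

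For exact recovery, that is, when $\sigma_m(f)=0$, Wang and Shim [17] reduced the number of steps to $\lceil2.8m\rceil$. Livshitz and Temlyakov [10] reached $(1+\varepsilon)m$ steps for coefficients that are random or of comparable size. Recovery of all sparse targets in exactly $m$ steps is much more demanding; see Mo [12] and Rauhut [13]. The results of [7, 15] concern one sparse target chosen independently of the dictionary, whereas (1.1) is uniform in $f$.

We show that $L_{m,t}$ is governed by one parameter. For $1\le K\le N$ put
$$\omega_K=\sqrt{\frac{2K\ln(eN/K)}{n}},\qquad\text{and}\qquad \tau=m\,\omega_m^2=\frac{2m^2\ln(eN/m)}{n}.$$
For $0<x<t+1$ define
$$\Psi_t(x)=\max_{s\in\mathbb N,\ s>t}\frac{\sqrt{s-t}}{\sqrt s-\sqrt x},\tag{1.2}$$
and set $\Psi_t(x)=\infty$ for $x\ge t+1$. Our main result, Theorem 3.1, assumes $n\ge m\to\infty$, $\omega_m\to0$ and $t=o(\sqrt{m\tau})$. It states that for each $\varepsilon\in(0,1)$, with probability tending to one,
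$$\Psi_t\big((1-\varepsilon)\tau\big)\le L_{m,t}\le\Psi_t\big((1+\varepsilon)\tau\big).\tag{1.3}$$
The formula does not depend on the law of $\eta$. Under the same assumptions on $m$, it has the following consequences.

- If $\limsup\tau<1$, no extra steps are needed, and $L_{m,0}$ is asymptotic to $1/(1-\sqrt\tau)$.
- If $\tau\to\infty$ and $B>1$ is fixed, the number of steps needed for the Lebesgue constant $B$ is
$$m+(1+o(1))\,\frac{B^2}{B^2-1}\cdot\frac{2m^2\ln(eN/m)}{n}.$$

Theorem 3.2 gives the non-asymptotic bound $L_{m,t}\le\Psi_t(C\tau)$ for all $t$, whenever $m\le n$ and $\omega_m\le c$. This is Zhang's range up to the value of the constant.

We take from [2] the idea of studying OMP through the triangular Gram–Schmidt matrix of the selected atoms together with their competitors. In Section 2 we estimate the distance of this matrix from the identity, with no logarithmic loss and with the precise leading constant. In Section 3 we turn that estimate into a Lebesgue inequality without losing the constant, and we construct targets for which the inequality is asymptotically attained.

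## 2 Dictionaries

For a set $A$ of indices, let $\Phi_Az=\sum_{j\in A}z_j\phi_j$, and let $P_A$ be the orthogonal projection onto the range of $\Phi_A$. Subscripts on vectors and matrices denote restrictions. Vector norms are Euclidean and matrix norms are operator norms. Unless stated otherwise, constants depend only on $\kappa$.

**Definition 1.** The dictionary has the *restricted isometry property* $\mathrm{RIP}(K,\varepsilon)$ if $(1-\varepsilon)\|z\|\le\|\Phi_Az\|\le(1+\varepsilon)\|z\|$ for all $z$ and all $A$ with $\#A\le K$.

Given a sequence $g_1,g_2,\dots$ of atoms with distinct indices, the Gram–Schmidt process gives
$$g_l=\sum_{i\le l}U_{il}\,q_i,\qquad U_{il}=\langle q_i,g_l\rangle,\qquad U_{ll}\ge0 .$$
We put $q_l=0$ if $g_l$ lies in the span of its predecessors. The matrix $U$ is upper triangular, and $U^*U$ is the Gram matrix of the sequence.

**Definition 2.** The *triangular isometry constant* $\vartheta_K$ is the maximum of $\|U-\mathrm{Id}\|$ over all such sequences of length at most $K$.

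**Proposition 2.1.** *Let $\vartheta=\vartheta_K$. In (i) and (ii), assume $\vartheta<1$.*

*(i) The dictionary satisfies $\mathrm{RIP}(K,\vartheta)$, and $\|\Phi_A^*\Phi_A-\mathrm{Id}\|\le3\vartheta$ for $\#A\le K$.*

*(ii) If $A$ and $B$ are disjoint and $\#A+\#B\le K$, then $\|\Phi_B^*P_A\|\le\vartheta$.*

*(iii) $\mathrm{RIP}(K,\varepsilon)$ with $\varepsilon<1$ implies $\vartheta\le\varepsilon(1+4\lceil\log_2K\rceil)$.*

*Proof.* Part (i) follows from $\Phi_A^*\Phi_A=U^*U$. For (ii), list $A$ before $B$. The norm in question is then that of an off-diagonal block of $U$.

Part (iii) is the argument of [2], which goes back to [8]. Suppose an upper triangular matrix has singular values in $[1-\varepsilon,1+\varepsilon]$ and is split into $2\times2$ blocks. By [2, Lemma 3.3], the diagonal blocks have the same property and the off-diagonal block has norm at most $4\varepsilon$. Halve repeatedly. Each of the $\lceil\log_2K\rceil$ levels contributes at most $4\varepsilon$, and the diagonal contributes at most $\varepsilon$. ∎

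For random dictionaries the logarithm can be avoided.

**Theorem 2.2.** *Let $\Phi$ be a random dictionary and let $K\le N$.*

*(i) If $\omega_K\le1$, then $\vartheta_K\le C\omega_K$ with probability at least $1-3(K/eN)^K$.*

*(ii) If $K\to\infty$ and $\omega_K\to0$ as $n\to\infty$, then for each $\varepsilon>0$ we have $\vartheta_K\le(1+\varepsilon)\omega_K$ with probability tending to one.*

Write $\omega=\omega_K$ and $\Lambda=\ln(eN/K)$. It suffices to consider sequences of length exactly $K$. We use standard facts on nets and subgaussian variables [1, 16]. In particular, the unit ball of a normed space of dimension at most $K$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^K$ points.

A union bound over all orderings of the atoms would replace $\Lambda$ by $\ln N$. The next lemma avoids this.

**Lemma 2.3.** *With probability at least $1-e^{-K\Lambda}$ the following holds. For every sequence of $K$ atoms, every $p\ge2$, and every partition of $\{1,\dots,K\}$ into consecutive, possibly empty, intervals $I_1,\dots,I_p$,*
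$$\sum_{k<p}\|U_{I_k,I_{k+1}}\|^2\le C_1^2\,\omega^2\ln p .$$

*Proof.* Denote the left side by $X^2$. The span of $\{q_i:i\in I_k\}$ does not change when atoms are permuted within the intervals. Hence $X$ depends only on the sets $A_1,\dots,A_p$ of indices placed in the intervals. There are at most $\binom NKp^K\le e^{K\Lambda}p^K$ choices of these sets.

Fix one choice and order each set increasingly. Let $Q_k$ have the columns $q_i$, $i\in I_k$. Then $X$ is the maximum of the bilinear form
$$Z(u,w)=\sum_{k<p}\langle Q_ku_k,\Phi_{A_{k+1}}w_k\rangle$$
subject to $\max_k\|u_k\|\le1$ and $\sum_k\|w_k\|^2\le1$. Passing to $\frac14$-nets in these two balls loses at most a factor of $2$ and leaves at most $81^K$ pairs.

The matrix $Q_k$ is determined by the atoms in $A_1,\dots,A_k$. Conditioning successively, we get $\mathbb Ee^{hZ}\le e^{\kappa^2h^2/(2n)}$ for each fixed pair. Thus $\mathbb P(Z>x)\le e^{-nx^2/(2\kappa^2)}$. Choose $x$ by
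$$\frac{nx^2}{2\kappa^2}=K(2\Lambda+3\ln p+\ln81).$$
For this $p$, the probability that $X>2x$ for some choice of the sets is at most $e^{-K\Lambda}p^{-2K}$. Summing over $p\ge2$ proves the lemma, since $4x^2\le C_1^2\omega^2\ln p$. ∎

*Proof of Theorem 2.2.* Work on the event of Lemma 2.3. Let $U^\circ$ be the strictly upper triangular part of $U$, and fix $a,b$ in the unit ball of $\mathbb R^K$. We bisect according to the mass of $a$, as in the lemma of Christ and Kiselev [3].

Every nonempty interval $I$ splits into consecutive pieces $I'$, $\{i\}$, $I''$ with
$$\|a_{I'}\|^2\le\tfrac12\|a_I\|^2,\qquad\|a_{I''}\|^2\le\tfrac12\|a_I\|^2 .$$
Let $\mathcal I_0$ consist of $\{1,\dots,K\}$. Let $\mathcal I_{\ell+1}$ consist of the nonempty pieces $I'$ and $I''$ of the intervals in $\mathcal I_\ell$. Then $\#\mathcal I_\ell\le2^\ell$, each $I\in\mathcal I_\ell$ has $\|a_I\|\le2^{-\ell/2}$, and $\mathcal I_\ell$ is eventually empty. Put
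$$Y_\ell=\sum_{I\in\mathcal I_\ell}\langle a_I,U^\circ_{I,I}\,b_I\rangle .$$
Then $Y_0=\langle a,U^\circ b\rangle$, and
$$Y_\ell-Y_{\ell+1}=\sum_{I\in\mathcal I_\ell}\langle a_{I'},U_{I',\{i\}\cup I''}\,b_{\{i\}\cup I''}\rangle+\sum_{I\in\mathcal I_\ell}a_i\,U_{\{i\},I''}\,b_{I''}.$$

In either sum, the row and column intervals of each term are neighbours in one partition with at most $3\cdot2^\ell+1\le2^{\ell+2}$ parts. By Lemma 2.3 and the Cauchy–Schwarz inequality, each sum is at most $2^{-\ell/2}C_1\omega\sqrt{\ell+2}$ in absolute value. Therefore
$$|Y_\ell|\le\gamma_\ell\,\omega,\qquad\text{where}\quad\gamma_\ell=2C_1\sum_{k\ge\ell}2^{-k/2}\sqrt{k+2}.\tag{2.1}$$
In particular, $\|U^\circ\|\le\gamma_0\omega$.

On the diagonal we have
$$|U_{ll}-1|\le|U_{ll}^2-1|\le\max_j\big|\|\phi_j\|^2-1\big|+\|U^\circ\|^2.\tag{2.2}$$
By Bernstein's inequality, the maximum is at most $C(\sqrt{x/n}+x/n)$ with probability at least $1-2Ne^{-x}$. Since $N\le e^{K\Lambda}$, the choice $x=2K\Lambda$ proves (i).

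We turn to (ii). Here $K/n\to0$, so $\Lambda\to\infty$. Also $\ln N\le\Lambda+\ln K=o(K\Lambda)$. Taking $x=2\ln N$ shows that (2.2) is $o(\omega)$ with probability tending to one. It remains to bound $U^\circ$.

Fix $\ell$ and put $p=2^{\ell+1}$. The intervals of $\mathcal I_\ell$ and the singletons removed at earlier levels form a partition into at most $p$ consecutive intervals $I_k$. Let $a^k$ be the restriction of $a$ to $I_k$, and let $b^k$ be the restriction of $b$ to the positions after $I_k$, both extended by zero. Then
$$\langle a,U^\circ b\rangle=Y_\ell+\sum_k\langle a^k,Ub^k\rangle .$$
Since $U$ is upper triangular, $(U-\mathrm{Id})a^k$ is orthogonal to $b^k$. Hence
$$\langle Ua^k,Ub^k\rangle-\langle a^k,Ub^k\rangle=\langle(U-\mathrm{Id})a^k,(U-\mathrm{Id})b^k\rangle .$$
It follows that
$$\langle a,U^\circ b\rangle\le\gamma_\ell\,\omega+p\,\vartheta_K^2+W(a,b),\qquad W(a,b)=\sum_k\sum_{i\in I_k}\sum_{l>\max I_k}a_ib_l\langle g_i,g_l\rangle.\tag{2.3}$$

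The norm of the bilinear form $W$ depends only on the sets $A_1,\dots,A_p$ of indices in the intervals. Fix these sets, and fix $a,b$ in the unit ball. Then $W(a,b)$ is the average of $n$ independent copies of
$$\zeta=\sum_k\Big(\sum_{i\in I_k}a_i\eta_i\Big)\Big(\sum_{l>\max I_k}b_l\eta_l\Big),$$
where the $\eta_i$ are independent copies of $\eta$.

No product $\eta_i\eta_l$ occurs twice, and $i\ne l$ in each. Thus $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1$. As a sum of at most $p$ products of subgaussian variables, $\zeta$ has subexponential norm bounded in terms of $p$ and $\kappa$. Taylor's formula gives $\mathbb Ee^{x\zeta}\le1+x^2/2+C_px^3$ for $0\le x\le c_p$. For such $x$,
$$\mathbb P(W(a,b)>x)\le\exp\big(-nx^2(\tfrac12-C_px)\big).$$

Take $0<\varepsilon<\frac12$ and $x=(1+\varepsilon)\omega$. Apply a union bound over the sets and over $\varepsilon$-nets for $a$ and $b$. Since $n\omega^2/2=K\Lambda$ and $\Lambda\to\infty$, the failure probability is at most
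$$e^{K\Lambda}p^K(3/\varepsilon)^{2K}\exp\big(-(1+\varepsilon)^2(1-o(1))K\Lambda\big)\longrightarrow0 .$$
Outside this event, all the forms $W$ have norm at most $(1+\varepsilon)\omega/(1-2\varepsilon)$. By (i), $p\vartheta_K^2=o(\omega)$ with probability tending to one. Since $\gamma_\ell$ and $\varepsilon$ can be made arbitrarily small, (2.3) proves (ii). ∎

The lower bound in (1.3) uses two sets of atoms that are as strongly correlated as Theorem 2.2 allows.

**Lemma 2.4.** *Let $n\ge m\to\infty$, $\omega_m\to0$ and $1\le s\le m$. For each $\varepsilon\in(0,1)$, with probability tending to one, a random dictionary has disjoint index sets $S,T$ with $\#S=s$, $\#T=m$ and*
$$\Big\langle\sum_{j\in S}\phi_j,\sum_{j\in T}\phi_j\Big\rangle\ge(1-\varepsilon)\sqrt{s\tau}.$$

*Proof.* Put $\Lambda=\ln(eN/m)$ and $\alpha=\sqrt{2\Lambda/n}$. Then $\Lambda\to\infty$, $\alpha\to0$ and $m\alpha=\sqrt\tau$. Take $S=\{1,\dots,s\}$ and $\xi_i=s^{-1/2}\sum_{j\in S}\eta_{i,j}$. The $\xi_i$ are independent, have variance one, and are uniformly subgaussian. So, with probability tending to one,
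$$\Big|\frac1n\sum_i\xi_i^2-1\Big|\le n^{-1/4},\qquad\frac1n\sum_i|\xi_i|^3\le C.\tag{2.4}$$
Condition on such a vector $\xi$. The variables $Z_j=(n\alpha)^{-1}\sum_i\xi_i\eta_{i,j}$, $j>s$, are then independent and identically distributed.

The function $\chi(h)=\ln\mathbb Ee^{h\eta}$ satisfies $|\chi(h)-h^2/2|\le C|h|^3$ for all real $h$. Hence, for every fixed $h$,
$$\frac1{2\Lambda}\ln\mathbb E\big(e^{2\Lambda hZ_j}\mid\xi\big)=\frac1{n\alpha^2}\sum_i\chi(h\alpha\xi_i)\longrightarrow\frac{h^2}2 .$$
By the Gärtner–Ellis theorem [5, Theorem 2.3.6], this convergence implies
$$\frac1{2\Lambda}\ln\mathbb P(Z_j>1-\varepsilon\mid\xi)\longrightarrow-\frac{(1-\varepsilon)^2}{2}.$$
This holds along every sequence of vectors satisfying (2.4), and hence uniformly over them.

For large $n$, the number of $j>s$ with $Z_j>1-\varepsilon$ is therefore binomial with mean at least $(N-s)e^{-(1-\varepsilon)\Lambda}\ge2m$. By Chebyshev's inequality it is at least $m$ with probability tending to one. Let $T$ consist of $m$ such indices. The scalar product in the statement equals $\sqrt s\,\alpha\sum_{j\in T}Z_j$, which gives the result. ∎

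## 3 Main results

**Theorem 3.1.** *Let $N,m,t$ depend on $n$, with $N\ge n\ge m$ and*
$$m\to\infty,\qquad\omega_m\to0,\qquad\frac{t}{\sqrt{m\tau}}\to0 .$$
*For each $\varepsilon\in(0,1)$, with probability tending to one, a random dictionary satisfies*
$$\Psi_t\big((1-\varepsilon)\tau\big)\le L_{m,t}\le\Psi_t\big((1+\varepsilon)\tau\big).$$

**Theorem 3.2.** *There are $c,C>0$, depending only on $\kappa$, such that a random dictionary has the following property with probability at least $1-2N^{-2}$. For all $m\le n$ with $\omega_m\le c$ and all $t\ge0$,*
$$L_{m,t}\le\Psi_t(C\tau).$$
*For the same $m$, we have $L_{m,t}\le1$ whenever $t\ge C\sqrt{m\tau}$.*

We record some properties of $\Psi_t(x)$ for $0<x<t+1$. The derivative in $s$ of the quotient in (1.2) has the sign of $t-\sqrt{sx}$, and the quotient tends to $1$ as $s\to\infty$. Thus $\Psi_t(x)>1$, and the maximum is attained at an integer
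$$s\le t+1+t^2/x.\tag{3.1}$$
Moreover,
$$\Psi_0(x)=\frac1{1-\sqrt x},\qquad\Psi_t(x)\le\Big(1-\frac xt\Big)^{-1/2}\quad(t>x).\tag{3.2}$$
The last expression is the value of the quotient at $s=t^2/x$.

**Corollary 3.3.** *Let $N\ge n\ge m\to\infty$ and $\omega_m\to0$. With probability tending to one, the following hold for a random dictionary.*

*(i) If $\limsup\tau<1$, then $L_{m,0}=1+(1+o(1))\dfrac{\sqrt\tau}{1-\sqrt\tau}$. If $\liminf\tau>1$, then $L_{m,0}=\infty$.*

*(ii) If $\tau\to\infty$ and $B>1$ is fixed, the least $t$ with $L_{m,t}\le B$ is $(1+o(1))\dfrac{B^2}{B^2-1}\,\tau$.*

*Proof.* Part (i) is the case $t=0$ of Theorem 3.1. For (ii), take $t=\lfloor a\tau\rfloor$ with $a>1$ fixed. Then $t/\sqrt{m\tau}\le a\omega_m\to0$. Since $\tau\to\infty$, rounding the maximizer in (3.2) to an integer has no effect in the limit. Theorem 3.1 therefore gives $L_{m,t}\to(1-1/a)^{-1/2}$ in probability. Now use monotonicity in $t$. ∎

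Both upper bounds come from a deterministic statement.

**Proposition 3.4.** *Let $m\le N$ and suppose $\vartheta_{2m+t}\le1/10$. For $t<s\le t+m$ put*
$$\beta_s=\vartheta_{m+s}\sqrt{m+s}\,\Big(1+7\Big(\frac s{m+s}\Big)^{1/4}+5\vartheta_{m+s}\Big).$$

*(i) If $B\ge1$ and $\sqrt{s-t}\le B(\sqrt s-\beta_s)$ for all these $s$, then $L_{m,t}\le B$.*

*(ii) For $t=0$ and every $f$, we have $\|f_m\|\le\sigma_m(f)+14\,\vartheta_{2m}\|f\|$.*

The correlations found by OMP can vary greatly from step to step. The following standard Schur multiplier estimate lets us rescale them at no cost.

**Lemma 3.5.** *If $X$ is upper triangular and $D=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ with $\lambda_1\ge\dots\ge\lambda_K>0$, then $\|D^{-1}XD\|\le\|X\|$.*

*Proof.* For $i\le l$,
$$\frac{\lambda_l}{\lambda_i}=e^{-|\ln\lambda_l-\ln\lambda_i|}=\int_{\mathbb R}\Big(\frac{\lambda_l}{\lambda_i}\Big)^{\mathrm iu}\frac{du}{\pi(1+u^2)} .$$
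Thus $D^{-1}XD$ is an average of the unitary conjugates $D^{-\mathrm iu}XD^{\mathrm iu}$. ∎

*Proof of Proposition 3.4.* Put $M=m+t$ and $d_\nu=\max_j|\langle f_{\nu-1},\phi_j\rangle|$. Choose $T$ with $\#T=m$ and $\sigma_m(f)=\|f-P_Tf\|$. If $d_\nu=0$ for some $\nu\le M$, or if all of $T$ is selected within $M$ steps, then $\|f_M\|\le\sigma_m(f)$. We exclude these cases, so the $M$ selected indices are distinct.

Let $r\ge1$ be the number of indices of $T$ that are not selected. The number of selections outside $T$ is then $s=r+t$. List the selected atoms in their order of selection, followed by the $r$ missed atoms. This gives a sequence $g_1,\dots,g_K$ with $K=M+r=m+s$.

Let $S\subset\{1,\dots,M\}$ be the positions of the atoms outside $T$, and let $R=\{M+1,\dots,K\}$. Put $\vartheta=\vartheta_K$ and $\rho=\vartheta/(1-\vartheta)$. Write
$$f=\sum_lx_lq_l+f^\perp=\sum_ly_lg_l+f^\perp,\qquad x=Uy,$$
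where $f^\perp$ is orthogonal to all the $g_l$. Let $\Delta$ be the distance from $f-f^\perp$ to the range of $\Phi_T$. Then
$$\|f_M\|^2=\|x_R\|^2+\|f^\perp\|^2,\qquad\sigma_m(f)^2=\Delta^2+\|f^\perp\|^2,\qquad\Delta\ge(1-\vartheta)\|y_S\|.\tag{3.3}$$

For $\nu\le M$ we have $f_{\nu-1}=\sum_{l\ge\nu}x_lq_l+f^\perp$, and so
$$d_\nu=U_{\nu\nu}|x_\nu|\le(1+\vartheta)|x_\nu|.\tag{3.4}$$
Let $I\subset\{1,\dots,K\}$ be an interval starting at $\nu\le M$. The entries of $U_{I,I}^*x_I$ are the numbers $\langle f_{\nu-1},g_l\rangle$, $l\in I$, so they are at most $d_\nu$ in absolute value. Consequently, for every $J\subset I$,
$$\|x_I\|\le\frac{d_\nu\sqrt{\#I}}{1-\vartheta},\qquad\|x_J\|\le d_\nu\big(\sqrt{\#J}+\rho\sqrt{\#I}\big).\tag{3.5}$$
The second bound follows from the first by writing $x_I=U_{I,I}^*x_I-(U_{I,I}-\mathrm{Id})^*x_I$.

Define the running minima
$$\lambda_l=\min_{\nu\le\min(l,M)}d_\nu\quad(1\le l\le K),\qquad\lambda=\lambda_K,\qquad D=\operatorname{diag}(\lambda_l).$$

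*A lower bound for $\Delta$.* Each maximal interval on which $\lambda_l$ is constant starts at some $\nu\le M$ with $\lambda_\nu=d_\nu$. Applying (3.5) on these intervals gives $\|D^{-1}x\|\le\sqrt K/(1-\vartheta)$. By (3.4), $\|(D^{-1}x)_S\|\ge\sqrt s/(1+\vartheta)$.

Since $\|U^{-1}-\mathrm{Id}\|\le\rho$, Lemma 3.5 yields
$$\|D^{-1}y-D^{-1}x\|=\|D^{-1}(U^{-1}-\mathrm{Id})D\,D^{-1}x\|\le\frac{\rho\sqrt K}{1-\vartheta}.$$
Also $\|y_S\|\ge\lambda\|(D^{-1}y)_S\|$. With (3.3), these estimates give
$$\frac\Delta\lambda\ge\frac{1-\vartheta}{1+\vartheta}\sqrt s-\rho\sqrt K\ge\sqrt s-2\vartheta\sqrt s-(\vartheta+2\vartheta^2)\sqrt K.\tag{3.6}$$

*An upper bound for $\|x_R\|$.* Let $w=\lceil\sqrt{rK}\rceil$. We claim that some step $\nu$ with $M-w<\nu\le M$ satisfies
$$d_\nu\le(1+\vartheta)\big(1+\rho\sqrt{K/w}\big)\lambda .$$
Choose $\nu_0\le M$ with $d_{\nu_0}=\lambda$. If $\nu_0>M-w$, take $\nu=\nu_0$. Otherwise apply (3.5) to $I=\{\nu_0,\dots,K\}$ and $J=\{M-w+1,\dots,M\}$. Some $\nu\in J$ then has $|x_\nu|\le\lambda(1+\rho\sqrt{K/w})$, and (3.4) proves the claim.

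Now apply (3.5) to $I=\{\nu,\dots,K\}$ and $J=R$. Here $\#I\le w+r\le3\sqrt{rK}$. Using $\vartheta\le1/10$, we obtain
$$\begin{aligned}
\frac{\|x_R\|}\lambda&\le(1+\vartheta)\big(1+\rho(K/r)^{1/4}\big)\big(\sqrt r+\sqrt3\,\rho\,(rK)^{1/4}\big)\\
&\le\sqrt r+5\vartheta(rK)^{1/4}+3\vartheta^2\sqrt K.
\end{aligned}\tag{3.7}$$

*Conclusion.* Since $r\le s\le K$, the error terms in (3.6) and (3.7) add up to at most $\beta_s$. For $B\ge1$ we therefore have
$$\|x_R\|-B\Delta\le\lambda\big(\sqrt{s-t}-B(\sqrt s-\beta_s)\big).\tag{3.8}$$
Together with (3.3), this proves (i).

For (ii), take $t=0$ and $B=1$. Then (3.3) and (3.8) give $\|f_m\|\le\sigma_m(f)+\lambda\beta_s$. We have $\beta_s\le8.5\,\vartheta\sqrt{2m}$, and (3.4) gives $\lambda\sqrt m\le1.1\|f\|$. Hence $\lambda\beta_s\le14\vartheta\|f\|$. ∎

*Proof of Theorem 3.2.* For small $c$, the assumptions give $3m\le n$ and $\omega_{3m}\le\sqrt3\,\omega_m\le1$. Apply Theorem 2.2(i) with $K=3m$ for all admissible $m$. The total failure probability is at most $(N/3)\cdot3(3/eN)^3\le2N^{-2}$.

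On the remaining event, $\vartheta_{3m}\le1/10$ if $c$ is small. For $t\le m$ we also have
$$\beta_s\le9\,\vartheta_{3m}\sqrt{3m}\le C_0\sqrt\tau\qquad(t<s\le t+m).\tag{3.9}$$
Proposition 3.4(i) gives $L_{m,t}\le\Psi_t(C_0^2\tau)$.

Further, $\sqrt s-\sqrt{s-t}\ge t/\sqrt{8m}$ for these $s$. So the choice $B=1$ is allowed when $\sqrt8\,C_0\sqrt{m\tau}\le t\le m$. Since $\sqrt{m\tau}=m\omega_m$, this range contains $t=m$ when $c$ is small. The case $t>m$ follows by monotonicity. ∎

In the rest of this section, $\omega=\omega_m$ and the assumptions of Theorem 3.1 are in force. Thus $\omega\sqrt m=\sqrt\tau$, $\tau=o(m)$ and $t=o(m)$. When an estimate holds with probability tending to one for every $\varepsilon>0$, we may let $\varepsilon$ tend to zero slowly. All $o(\cdot)$ bounds below are nonrandom.

*Proof of the upper bound in Theorem 3.1.* Put $x=(1+\varepsilon)\tau$. We may assume $x<t+1$. We check the hypothesis of Proposition 3.4(i) with $B=\Psi_t(x)$.

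Fix $\theta\in(0,1)$ with $(1+\theta)(1+7\theta^{1/4})<\sqrt{1+\varepsilon}$. By Theorem 2.2, with probability tending to one, (3.9) holds, $\vartheta_{3m}\le1/10$, and
$$\vartheta_{m+\lfloor\theta m\rfloor}\le(1+o(1))\sqrt{1+\theta}\,\omega .$$
For $s\le\theta m$ and large $n$, this gives $\beta_s\le\sqrt x$. The required inequality then follows from the definition of $\Psi_t$.

For $s>\theta m$ we need a lower bound on $B$. Put
$$s_1=t+1+\lceil4t^2/\tau\rceil=o(m),\qquad v=\sqrt{\tau/s_1}<1 .$$
Then $t/s_1\le v/2$, so
$$\frac1B\le\frac{\sqrt{s_1}-\sqrt\tau}{\sqrt{s_1-t}}\le\frac{1-v}{1-v/2}\le1-\frac v2 .$$
It follows that
$$\sqrt s-\frac{\sqrt{s-t}}B\ge\frac v2\sqrt s\ge\frac12\sqrt{\frac{\theta m}{s_1}}\,\sqrt\tau .$$
For large $n$ this exceeds $C_0\sqrt\tau$, and hence $\beta_s$. ∎

For the lower bound we use targets that lead OMP to select almost all of a prescribed set of wrong atoms.

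**Proposition 3.6.** *Fix $\gamma\in(0,1)$. Let $s=s(n)$ and $b=b(n)$ satisfy*
$$1\le s=o(m),\qquad0\le b\le1,\qquad b\ge1-\gamma\sqrt{\tau/s}.$$
*With probability tending to one, there are disjoint sets $S,T$ with $\#S=s$ and $\#T=m$ such that every run of OMP on*
$$f=\sum_{j\in T}\phi_j+b\sum_{j\in S}\phi_j$$
*selects all but $o(s)$ indices of $S$ within $m$ steps.*

*Proof.* By Theorem 2.2 we may assume that $\vartheta:=\vartheta_{3m}=O(\omega)$ and $\vartheta_{m+s}\le(1+o(1))\omega$. Take $S$ and $T$ from Lemma 2.4, and let $\mathbf1$ denote a vector of ones.

The vector $g=\Phi_S^*\Phi_T\mathbf1$ satisfies
$$\langle g,\mathbf1\rangle\ge(1-o(1))\sqrt{s\tau},\qquad\|g\|\le\vartheta_{m+s}(1+\vartheta)\sqrt m\le(1+o(1))\sqrt\tau .$$
The second estimate uses Proposition 2.1(i) and (ii). Expanding the square gives $\|g-\sqrt{\tau/s}\,\mathbf1\|=o(\sqrt\tau)$. Also $\|\Phi_S^*\Phi_S\mathbf1-\mathbf1\|\le3\vartheta\sqrt s=o(\sqrt\tau)$. Hence
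$$\big\|\Phi_S^*f-\big(b+\sqrt{\tau/s}\big)\mathbf1\big\|=o(\sqrt\tau).\tag{3.10}$$

Put $w=\lceil\sqrt{sm}\rceil$, so that $s=o(w)$ and $w=o(m)$. Any $3m$ atoms are linearly independent. Thus the residual does not vanish during the first $w$ steps, and these steps select a set $A$ of $w$ distinct indices.

The coefficients of $f$ are at most one and have Euclidean norm at most $\sqrt{2m}$. Proposition 2.1(i), applied to $A\cup S\cup T$, gives
$$\|\Phi_A^*f\|\le\sqrt w+3\vartheta\sqrt{2m}.$$
Consequently,
$$\|P_Af\|\le\frac{\|\Phi_A^*f\|}{1-\vartheta}\le\sqrt w+O(\sqrt\tau)=o(\sqrt m).$$
As in (3.4), $\sum_{\nu\le w}d_\nu^2\le(1+\vartheta)^2\|P_Af\|^2$. So some $\nu\le w$ satisfies
$$d_\nu\le1+O\big(\sqrt{\tau/w}\big)=1+o\big(\sqrt{\tau/s}\big).\tag{3.11}$$

Let $S'$ be the part of $S$ not selected before step $\nu$. By Proposition 2.1(ii),
$$\|\Phi_{S'}^*P_{\nu-1}f\|\le\vartheta\|P_Af\|=o(\sqrt\tau).$$
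Combining this with (3.10), we get
$$\big\|\Phi_{S'}^*f_{\nu-1}-\big(b+\sqrt{\tau/s}\big)\mathbf1\big\|=o(\sqrt\tau).$$
Every entry of $\Phi_{S'}^*f_{\nu-1}$ is at most $d_\nu$, whereas $b+\sqrt{\tau/s}\ge1+(1-\gamma)\sqrt{\tau/s}$. By (3.11),
$$\sqrt{\#S'}\,(1-\gamma-o(1))\sqrt{\tau/s}\le o(\sqrt\tau).$$
Therefore $\#S'=o(s)$. ∎

*Proof of the lower bound in Theorem 3.1.* Put $x=(1-\varepsilon)\tau$, and fix $\sqrt{1-\varepsilon}<\gamma'<\gamma<1$. If $x<t+1$, let $s_0$ be a maximizer in (1.2) satisfying (3.1). Otherwise let $s_0=t+1$. In both cases $t<s_0=o(m)$.

For each $n$ we choose $s$ and $b$ according to the two cases below, and apply Proposition 3.6. Let $u=o(s)$ be the number of indices of $S$ not selected within $m$ steps. We may also assume $\vartheta:=\vartheta_{3m}=O(\omega)$.

*Case 1: $s_0\le\gamma'^2\tau$.* Take $s=\lfloor\gamma^2\tau\rfloor\ge s_0$ and $b=0$. Then $\sigma_m(f)=0$.

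We claim that $s-u\ge t+1$ for large $n$. This is clear if $u=0$. Along any subsequence with $u\ge1$, the bound $u=o(s)$ forces $s\to\infty$. Then
$$s-u=(1-o(1))\gamma^2\tau\ge\gamma'^2\tau\ge t+1 .$$
So at least $t+1$ selections lie outside $T$, and some index of $T$ is still missing after $m+t$ steps. Linear independence gives $f_{m+t}\ne0$. Thus $L_{m,t}=\infty$.

*Case 2: $s_0>\gamma'^2\tau$.* In this case $x<t+1$. Take $s=s_0$ and $b=1-\gamma'\sqrt{\tau/s}$. After $m+t$ steps, at least $s-t$ indices of $S\cup T$ have not been selected. At most $u$ of them have coefficient $b$, and the others have coefficient $1$. By Proposition 2.1(i) and the triangle inequality,
$$\|f_{m+t}\|\ge(1-\vartheta)\big(\sqrt{s-t}-(1-b)\sqrt u\big)\ge\sqrt{s-t}-o(\sqrt\tau).$$
Here we used $(1-b)\sqrt u\le\sqrt{\tau u/s}$ and $\vartheta\sqrt s=o(\sqrt\tau)$. On the other hand,
$$\sigma_m(f)\le(1+\vartheta)\,b\sqrt s\le\sqrt s-\gamma'\sqrt\tau+o(\sqrt\tau).$$
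Since $\Psi_t(x)\ge1$ and $\Psi_t(x)(\sqrt s-\sqrt x)=\sqrt{s-t}$, we obtain for large $n$
$$\Psi_t(x)\,\sigma_m(f)\le\sqrt{s-t}-\big(\gamma'-\sqrt{1-\varepsilon}-o(1)\big)\sqrt\tau<\|f_{m+t}\| .$$
Hence $L_{m,t}\ge\Psi_t(x)$. ∎

## 4 Comments and Remarks

The main technical estimate of Bechler and Wojtaszczyk [2, Theorem 3.1] states that $\mathrm{RIP}(2M,\varepsilon)$ implies, for $0\le k<M$,
$$\|f_M\|^2\le2\|f_k\|\big(\sigma_{M-k}(f_k)+4\varepsilon(2+\lceil\log_2M\rceil)\|f_k\|\big).$$
Proposition 3.4 also gives a stronger form of this estimate.

**Proposition 4.1.** *For every dictionary of $N$ atoms, every $f$, and $0\le k<M\le N$,*
$$\|f_M\|\le\sigma_{M-k}(f_k)+14\,\vartheta_{2M}\|f_k\| .$$

*Proof.* The claim is trivial if $\vartheta_{2M}>1/10$ or if $f_k$ is orthogonal to all atoms. Otherwise, the steps after the $k$-th form a run of OMP on $f_k$ for the dictionary
$$\Phi'=\{\phi_j-P_k\phi_j:\ j\notin\{j_1,\dots,j_k\}\}.$$
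The triangular matrices of $\Phi'$ are lower right blocks of those of $\Phi$. Hence $\vartheta_{2(M-k)}(\Phi')\le\vartheta_{2M}(\Phi)$. Since $P_kf_k=0$, replacing $\Phi$ by $\Phi'$ does not increase $\sigma_{M-k}(f_k)$. Now apply Proposition 3.4(ii). ∎

Multiplying by $\|f_M\|\le\|f_k\|$ and using Proposition 2.1(iii) recovers the estimate of [2], up to an absolute constant. For random dictionaries, Theorem 2.2 removes its logarithm. For a general RIP dictionary our bound on $\vartheta_K$ retains the logarithm, so Proposition 3.4 does not supersede Zhang's theorem in that generality.

Bechler and Wojtaszczyk conjectured an inequality $\|f_{\lfloor m\log^\alpha m\rfloor}\|\le Cm^\beta\sigma_m(f)$ for $m\log^\alpha m\le ck$, under their homogeneous restricted isometry property of order $k$. They singled out the case $\alpha=0$ and suggested that it might require a smaller range of $m$. Random dictionaries have their property with $k$ of order $n/\log N$ [2, Theorem 2.3]. Corollary 3.3(i) confirms the need for a restriction and locates it for these dictionaries. When $m\to\infty$ and $\omega_m\to0$, the case $\alpha=0$ holds even with $\beta=0$ if $\limsup\tau<1$. It fails for every $\beta$ if $\liminf\tau>1$, for example when $N=n^2$ and $m=\lfloor n^{2/3}\rfloor$.

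Finally, the restriction $t=o(\sqrt{m\tau})$ in Theorem 3.1 is of the right order. In that range the lower bound exceeds $1$, while Theorem 3.2 gives $L_{m,t}\le1$ as soon as $t\ge C\sqrt{m\tau}$. We have not found the precise asymptotics when $t$ is comparable to $\sqrt{m\tau}$, nor when $m$ stays bounded or $\omega_m$ tends to a positive limit. The first of these cases leads to the following question.

**Problem.** Suppose $\omega_m\to0$ and $m\tau\to\infty$. Is the least $t$ with $L_{m,t}\le1$ asymptotic in probability to a constant multiple of $\sqrt{m\tau}$? If so, what is the constant?
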